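\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent #1\par\nopagebreak\noindent\ignorespaces}

\title{Smooth variational principles without lower semi-continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekeland's variational principle survives many weakenings of lower semi-continuity (\texttt{LSC}). We determine when its smooth counterpart does. Our main theorem gives a smooth variational principle for every function that is bounded below and attains its minimum on each compact set. In a Banach space with a smooth norm, the perturbation is convex and the constants are exactly Ekeland's. No larger class that is stable under closed constraints and increasing changes of scale has this property. The smoothness is also optimal: no modulus of continuity can be prescribed for the derivative of the perturbation, and the quadratic Borwein--Preiss principle already fails for a strictly increasing function on the line. These results decide the status of all 27 continuity conditions collected by Westerhout, Guo and Nguyen. They also extend dense Fr\'echet subdifferentiability and the subdifferential error bound criterion to the same class in every Asplund space.
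\end{abstract}

\section{Introduction}

A variational principle turns an approximate minimizer of $f$ into an exact minimizer of $f+g$, where $g$ is small. In Ekeland's principle \cite{Ek}, $g$ is a multiple of a distance function. In the principles of Borwein and Preiss \cite{BP} and of Deville, Godefroy and Zizler \cite{DGZ}, $g$ is differentiable. Differentiability supplies subgradients of $f$, and much of non-smooth analysis rests on it. All three principles were proved for lower semi-continuous (\texttt{LSC}) functions.

Westerhout, Guo and Nguyen \cite{WGN} recently organized 27 conditions, comprising \texttt{LSC} and its weakenings, into implication diagrams. They also recorded the classical theorems that have been extended to each condition. Smooth variational principles and subgradients are absent from that record. We show that both are available under sequential decreasing semi-continuity (\texttt{SDSC}), which says only that $f$ attains its minimum on every non-empty compact set. Such a function need not be measurable. Our results are of three kinds:
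\begin{enumerate}
\item A smooth variational principle for \texttt{SDSC} functions, with versions for bifunctions and vector-valued maps.
\item Optimality of both the continuity condition and the smoothness.
\item A transfer of subgradients from the \texttt{LSC} envelope of $f$ to $f$ itself.
\end{enumerate}

\subsection{Non-smooth perturbations}
Ekeland's principle was extended to functions that are \texttt{LSC} from above in \cite{CCY,KS}, to a version of that condition near the infimum in \cite{BB}, and to \texttt{SDSC} functions in \cite{BGNR}. Related results for vector-valued maps and bifunctions appear in \cite{BG,Ne,OT}. These extensions share one mechanism. The points produced by Ekeland's iteration have decreasing values of $f$, so semi-continuity is only needed along such sequences.

\subsection{Smooth perturbations}
The Borwein--Preiss principle has been generalized to gauge-type perturbations on metric spaces \cite{KPS,LS} and to vector-valued maps \cite{BZ,KPSv}. The principle of \cite{LPT} relaxes completeness and \texttt{LSC} in another direction, by testing them only on sequences with sufficiently small steps. To our knowledge, no smooth principle has been obtained under any of the conditions in \cite{WGN} that are strictly weaker than \texttt{LSC} on metric spaces, even in Hilbert space.

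The usual iteration decreases the perturbed function while $f$ itself may increase, and the conditions in question are destroyed by adding a linear function. This obstruction is real. We show in Section~\ref{sec:counter} that the Borwein--Preiss conclusion is false under each of these conditions, as is the density of successful perturbations on which the category proof in \cite{DGZ} relies.

We therefore use a different iteration. At each step, the existing perturbation is multiplied by a factor $s\in[0,1]$. The part removed is replaced by a function that vanishes near the current point. A search over finitely many scales selects $s$ so that the next point is both nearby and lower for $f$. The individual changes need not be small, but their sizes telescope.

\subsection{Subgradients}
Fabian \cite{Fa} proved that \texttt{LSC} functions on Asplund spaces are densely Fr\'echet subdifferentiable. The associated variational principle and error bound criteria are treated in \cite{FHKO,Mo}. We prove that every subgradient of the \texttt{LSC} envelope of an \texttt{SDSC} function is approximated, up to a factor in $[0,1]$, by subgradients of the function itself. Conclusions asserting the existence of small subgradients therefore carry over.

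\medskip
Section~\ref{sec:defs} fixes the terminology, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} contains the proofs and counter examples. The Appendix states the results that we use without proof.

\section{Definitions}\label{sec:defs}

Throughout, $(\X,d)$ is a complete metric space and $B(x,r)$ is an open ball. Unless stated otherwise, $f:\X\to(-\infty,\infty]$ is proper, meaning that $\dom f=\{f<\infty\}$ is non-empty. Its \texttt{LSC} envelope is
\[\bar f(x)=\sup_{r>0}\inf_{B(x,r)}f.\]
For $D\subseteq\X$, we write $f_D$ for the function equal to $f$ on $D$ and to $\infty$ elsewhere. A function $\Phi$ has a \emph{strong minimum} at $x$ if $\Phi(x)$ is finite and $\inf_{\X\setminus B(x,r)}\Phi>\Phi(x)$ for every $r>0$.

Suppose that $\X$ is a real Banach space. For $x\in\dom f$, the Fr\'echet subdifferential $\partial f(x)$ consists of those $p\in\X^*$ for which
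\[f(y)\ge f(x)+\langle p,y-x\rangle-o(\|y-x\|).\]
The space is \emph{Asplund} if each separable subspace has a separable dual. A \emph{bump} is a non-zero real function with bounded support. The word \emph{smooth} stands for any one of G\^ateaux differentiable, Fr\'echet differentiable and $C^1$, with the same meaning in hypothesis and conclusion.

\subsection{Continuity conditions}
We use the abbreviations of \cite{WGN}. Only four of the weaker conditions enter our proofs directly. The function $f$ is:
\begin{enumerate}
\item \textbf{lower pseudo-continuous} (\texttt{LPC}) iff $f(y)<f(x)$ implies $f(y)<\bar f(x)$;
\item \textbf{sequentially decreasing semi-continuous} (\texttt{SDSC}) iff
\[f(x)\le\lim_{n\to\infty}f(x_n)\]
whenever $x_n\to x$ and $(f(x_n))$ is strictly decreasing;
\item \textbf{uniformly below sequentially lower semi-continuous from above} (\texttt{UBSLSCA}) iff there is $a>\inf_\X f$ such that the same inequality holds whenever $x_n\to x$ and $a\ge f(x_1)\ge f(x_2)\ge\cdots$;
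\item \textbf{regular global infimum} (\texttt{RGI}) iff $f(x)>\inf_\X f$ implies $\bar f(x)>\inf_\X f$.
\end{enumerate}
If $f$ is \texttt{SDSC}, then so are $f_D$ for closed $D$ meeting $\dom f$, and $\varphi\circ f$ for non-decreasing $\varphi:\R\to\R$, where $\varphi(\infty)=\infty$. Every function with finitely many values is \texttt{SDSC}.

We call $Q:\X\times\X\to(-\infty,\infty]$ a \emph{descent bifunction} if:
\begin{itemize}
\item[(Q1)] $Q(x,x)=0$ and $Q(x,z)\le Q(x,y)+Q(y,z)$ for all $x,y,z$;
\item[(Q2)] whenever $x_n\to x$ and $Q(x_n,x_{n+1})<0$ for all $n$, we have $Q(x_n,x)\le0$ for all $n$.
\end{itemize}
Given $f$, put $Q_f(x,y)=f(y)-f(x)$ for $x\in\dom f$. For $x\notin\dom f$, put $Q_f(x,x)=0$ and $Q_f(x,y)=\infty$ when $y\ne x$.

\subsection{Equivalent definitions}
The equivalence of the first two items below is known; see \cite{GZ} and, in the language of preferences, \cite{Ku,Sm}.

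\begin{proposition}\label{prop:equiv}
The function $f$ has all or none of these properties:
\begin{enumerate}
\item $f$ is \texttt{SDSC};
\item $f$ attains its minimum on every non-empty compact set;
\item $Q_f$ is a descent bifunction.
\end{enumerate}
\end{proposition}
\begin{proof}
If an infimum over a compact set is not attained, there is a convergent minimizing sequence with strictly decreasing values, and it violates (1). Conversely, if $x_n\to x$ violates (1), then $f$ has no minimum on $\{x,x_1,x_2,\dots\}$. Finally, $Q_f$ always satisfies (Q1), and (Q2) for $Q_f$ restates (1).
\end{proof}

\subsection{Perturbations}
A \emph{system of kernels}, with constants $K\ge1$ and $\theta\in(0,1)$, is a family of $K$-Lipschitz functions $k_{z,r}:\X\to[0,\infty)$, indexed by $z\in\X$ and $r>0$, such that
\begin{equation}\label{eq:kernel}
k_{z,r}\ge d(\cdot,z)-r\ \text{ on }\X,\qquad k_{z,r}=0\ \text{ on }B(z,\theta r).
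\end{equation}
A \emph{kernel sum of mass at most $m$} is a function
\[g=\sum_{j=1}^\infty\mu_jk_{z_j,r_j},\qquad \mu_j\ge0,\quad\sum_j\mu_j\le m,\]
whose \emph{centres} $z_j$ form a bounded sequence. Since $k_{z,r}\le Kd(\cdot,z)$, such a function is finite and $Km$-Lipschitz.

\begin{proposition}\label{prop:kernels}
\leavevmode
\begin{enumerate}
\item Every metric space has a system of kernels with $K=1$. On a Banach space these kernels are convex, and they are smooth if the norm is smooth away from $0$.
\item A Banach space with a smooth Lipschitz bump has a system of smooth kernels.
\item If the kernels are smooth, then so is every kernel sum.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Convolve $s\mapsto\max\{s-1,0\}$ with an even $C^\infty$ probability density supported in $[-1/2,1/2]$. The result $\psi$ is convex, non-decreasing and $1$-Lipschitz. It vanishes for $s\le1/2$ and satisfies $\psi(s)\ge s-1$. Take $k_{z,r}=r\psi(d(\cdot,z)/r)$.

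(2) We use a standard rescaling device (cf.\ \cite{DGZb}). Translating and dilating the bump, and composing it with a $C^\infty$ function, we obtain a smooth Lipschitz $\zeta:\X\to[0,1]$ that is $0$ on some $B(0,\theta)$ and $1$ outside $B(0,1)$. Put
\[k(y)=\sum_{j\ge0}2^j\zeta(2^{-j}y).\]
The sum is locally finite and vanishes on $B(0,\theta)$. The $j$th term has zero derivative unless $\theta\le2^{-j}\|y\|\le1$, which happens for at most $1+\log_2(1/\theta)$ indices. Hence $k$ is smooth and Lipschitz. The terms with $2^j\le\|y\|$ give $k(y)\ge\|y\|-1$. Take $k_{z,r}(y)=rk((y-z)/r)$.

(3) The derivatives of the kernels are bounded by $K$, so the differentiated series converges uniformly.
\end{proof}

\section{Variational principles}\label{sec:main}

Fix a system of kernels on $\X$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be \texttt{SDSC} and bounded below. Let $\varepsilon,\lambda>0$, and suppose that $f(x_0)<\inf_\X f+\varepsilon$. Then there are $x_*\in B(x_0,\lambda)$ and a kernel sum $g$ of mass at most $K\varepsilon/\lambda$ such that
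\begin{equation}\label{eq:conclusion}
f(x_*)\le f(x_0)\qquad\text{and}\qquad f+g\text{ has a strong minimum at }x_*.
\end{equation}
The centres of $g$ lie in $B(x_0,\lambda)$ and converge to $x_*$.
\end{theorem}

\begin{corollary}\label{cor:banach}
Let $\X$ be a Banach space, and let $f,x_0,\varepsilon,\lambda$ be as above.
\begin{enumerate}
\item If the norm is smooth away from $0$, then \eqref{eq:conclusion} holds for some $x_*\in B(x_0,\lambda)$ and some smooth, convex, $(\varepsilon/\lambda)$-Lipschitz $g$.
\item If $\X$ has a smooth Lipschitz bump, then \eqref{eq:conclusion} holds for some $x_*\in B(x_0,\lambda)$ and some smooth, $(C\varepsilon/\lambda)$-Lipschitz $g$ with $0\le g\le C\varepsilon$. Here $C$ depends only on the bump.
\end{enumerate}
\end{corollary}

When $K=1$, Theorem~\ref{thm:main} gives $f(y)+(\varepsilon/\lambda)d(y,x_*)>f(x_*)$ for $y\neq x_*$. It thus contains Ekeland's principle with no loss in the constants.

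\subsection{Optimality}
The class of \texttt{SDSC} functions is the largest for which the principle holds and persists under closed constraints and changes of scale.

\begin{theorem}\label{thm:max}
Let $f$ be bounded below. Let $D$ range over the closed sets that meet $\dom f$, and $\varphi$ over the increasing homeomorphisms of $\R$. Then these statements are equivalent:
\begin{enumerate}
\item $f$ is \texttt{SDSC};
\item every $(\varphi\circ f)_D$ satisfies the conclusion of Theorem~\ref{thm:main}, for all admissible $x_0,\varepsilon,\lambda$;
\item for all $D$ and $\varphi$, there is a $1$-Lipschitz $g$ such that $(\varphi\circ f)_D+g$ attains its minimum.
\end{enumerate}
\end{theorem}

A \emph{modulus} is a non-decreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\to0$. A Fr\'echet differentiable $g$ is $C^{1,\omega}$ if, at each $x$, we have $\|g'(y)-g'(x)\|=O(\omega(\|y-x\|))$ as $y\to x$. Enlarging $\omega$ enlarges this class, and we always assume that $\omega(s)\ge s$. We consider four properties of a function $f$ on a Hilbert space:
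\begin{itemize}
\item \texttt{EVP}: for each $\delta>0$, $f+g$ attains its minimum for some $\delta$-Lipschitz $g$;
\item \texttt{SVP}: the same holds with $g$ convex and $C^1$;
\item $\mathtt{SVP}_\omega$: $f+g$ attains its minimum for some $C^{1,\omega}$ function $g$, of any size;
\item \texttt{QVP}: for each $\delta>0$, $f+\delta\|\cdot-z\|^2$ attains its minimum for some $z$.
\end{itemize}

\begin{theorem}\label{thm:table}
Table~\ref{tab} holds in every non-zero Hilbert space, for every modulus $\omega$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.55\linewidth}|cccc}
Continuity conditions & \texttt{EVP} & \texttt{SVP} & $\mathtt{SVP}_\omega$ & \texttt{QVP}\\ \hline
\texttt{LSC}, \texttt{SLSC} & yes & yes & yes & yes\\ \hline
\texttt{LPC}, \texttt{SLPC}, \texttt{WLC}, \texttt{SWLC}, \texttt{LQC}, \texttt{SLQC}, \texttt{PLC}, \texttt{SPLC}, \texttt{SM}, \texttt{LM}, \texttt{LSCA}, \texttt{DSC}, \texttt{SDSC}, \texttt{UBLSCA}, \texttt{UBSLSCA} & yes & \textbf{yes} & \textbf{no} & \textbf{no}\\ \hline
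\texttt{RGI}, \texttt{ISLSC}, \texttt{BLSCA}, \texttt{BSLSCA}, \texttt{QRGI}, \texttt{SQRGI}, \texttt{TLC}, \texttt{STLC}, \texttt{TWLC}, \texttt{STWLC} & no & no & no & no
\end{tabular}
\caption{\textbf{Variational principles under the 27 conditions of \cite{WGN}.} `Yes' means that the property holds for every proper function that is bounded below and satisfies at least one condition in the row. `No' means that it fails for a bounded function that satisfies all of them. The first row is classical, the last is elementary, and the entries in bold are our contribution.}
\label{tab}
\end{table}

\subsection{Subgradients}

\begin{theorem}\label{thm:transfer}
Let $\X$ be an Asplund space, let $f$ be \texttt{SDSC}, and let $p\in\partial\bar f(x)$. For each $\eta>0$, there are $x_*\in\dom f$, $p_*\in\partial f(x_*)$ and $\tau\in[0,1]$ such that
\[\|x_*-x\|<\eta,\qquad|f(x_*)-\bar f(x)|<\eta,\qquad\|p_*-\tau p\|<\eta.\]
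\end{theorem}

The factor $\tau$ cannot be omitted, or even bounded away from $0$; see Section~\ref{sec:counter}.

\begin{corollary}\label{cor:asplund}
Let $\X$ be an Asplund space and let $f$ be \texttt{SDSC}.
\begin{enumerate}
\item If $f$ is bounded below, $\varepsilon,\lambda>0$ and $f(x_0)<\inf_\X f+\varepsilon$, then there are $x\in B(x_0,\lambda)$ and $p\in\partial f(x)$ with $\|p\|<\varepsilon/\lambda$.
\item The points at which $\partial f$ is non-empty are dense in $\dom f$.
\item Suppose that $\|p\|\ge\sigma>0$ whenever $f(x)>0$ and $p\in\partial f(x)$. Then $S=\{f\le0\}$ is non-empty, and $\sigma\dist(x,S)\le\max\{f(x),0\}$ for all $x$.
\end{enumerate}
\end{corollary}

\subsection{Bifunctions and vector-valued maps}
Theorem~\ref{thm:main} is the case $Q=Q_f$ of the next result.

\begin{theorem}\label{thm:bif}
Let $Q$ be a descent bifunction, let $\varepsilon,\lambda>0$, and suppose that $\inf_\X Q(x_0,\cdot)>-\varepsilon$. Then there are $x_*\in B(x_0,\lambda)$ and a kernel sum $g$ of mass at most $K\varepsilon/\lambda$ such that $Q(x_0,x_*)\le0$ and $Q(x_*,\cdot)+g$ has a strong minimum at $x_*$. The centres of $g$ lie in $B(x_0,\lambda)$ and converge to $x_*$.
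\end{theorem}

Let $Z$ be a topological vector space, preordered by a closed convex cone $P$, and let $\xi\in P\setminus(-P)$. A map $f:\X\to Z$ is \emph{sequentially submonotone} (cf.\ \cite{Ne}) if $x_n\to x$ and $f(x_1)\ge f(x_2)\ge\cdots$ imply $f(x)\le f(x_n)$ for all $n$.

\begin{corollary}\label{cor:vector}
Let $f:\X\to Z$ be sequentially submonotone, let $\lambda>0$ and $0<\varepsilon'<\varepsilon$, and suppose that no $y$ satisfies $f(y)\le f(x_0)-\varepsilon'\xi$. Then there are $x_*\in B(x_0,\lambda)$ with $f(x_*)\le f(x_0)$, and a kernel sum $g$ of mass at most $K\varepsilon/\lambda$, such that
\[f(y)+g(y)\xi\le f(x_*)+g(x_*)\xi\quad\Longrightarrow\quad y=x_*.\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{The descent construction}
We keep the perturbation in two parts: a Lipschitz part $a$, and a part $b$ that vanishes near the current point. The following lemma performs one step. It assumes no continuity of $F$.

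\begin{lemma}\label{lem:step}
For all $L\ge0$ and $\delta,R>0$, there is $e=e(L,\delta,R)\in(0,\delta R]$ with the following property. Let $x\in\X$, and let $F:\X\to(-\infty,\infty]$ satisfy $F(x)=0$. Let $a:\X\to\R$ be $L$-Lipschitz, let $b:\X\to[0,\infty)$ vanish on $B(x,R)$, and suppose that
\begin{equation}\label{eq:hyp}
F+a+b\ge a(x)-e\quad\text{on }\X.
\end{equation}
Then there are $s\in[0,1]$, $q,r>0$ and $R'\in(0,R/2]$ such that the functions
\[a'=sa+\delta k_{x,q},\qquad b'=b+(1-s)Lk_{x,r},\qquad\Phi=F+a'+b'\]
satisfy:
\begin{enumerate}
\item $b'$ vanishes on $B(x,2R')$;
\item $\inf_\X\Phi$ is finite, and equals the infimum of $\Phi$ over $\{x\}\cup\{y\in B(x,R'):F(y)<0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $N\ge1$ with $L/N\le\delta/2$, and put
\[M=\frac8\theta+\frac{8L}{\delta\theta^2},\qquad\rho_i=RM^{-i},\qquad t_i=1-\frac iN,\qquad e=\delta\rho_{N+1}.\]
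Adding a constant to $a$ affects neither \eqref{eq:hyp} nor the conclusions. We may therefore assume that $a(x)=0$, so that $|a(y)|\le Ld(y,x)$.

\emph{Choice of scale.} Let $i$ be the largest index in $\{0,\dots,N\}$ such that
\begin{equation}\label{eq:scale}
F+t_ia\ge-e\quad\text{on }B(x,\rho_i).
\end{equation}
The index $0$ has this property, by \eqref{eq:hyp} and because $b$ vanishes on $B(x,R)$. Set
\[s=\max\{t_i-1/N,0\},\qquad q=\rho_{i+1}/\theta,\qquad r=8q/\theta,\qquad R'=4q.\]
Then
\begin{equation}\label{eq:constants}
e\le\delta q,\qquad 0\le(t_i-s)L\le\delta/2,\qquad\rho_i=M\theta q=8q+Lr/\delta.
\end{equation}
In particular, $2R'=\theta r\le\rho_i\le R$, which gives (1).

\emph{Localization.} For $y\in B(x,\rho_i)$, we use \eqref{eq:kernel}, \eqref{eq:scale}, \eqref{eq:constants} and $b'\ge0$ to obtain
\[\Phi(y)\ge-e-(t_i-s)a(y)+\delta\bigl(d(y,x)-q\bigr)\ge\frac\delta2\bigl(d(y,x)-4q\bigr).\]
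For $y\notin B(x,\rho_i)$, we instead write
\[\Phi=(F+a+b)+(1-s)(Lk_{x,r}-a)+\delta k_{x,q}.\]
Since $Lk_{x,r}-a\ge-Lr$, it follows from \eqref{eq:hyp} and \eqref{eq:constants} that
\[\Phi(y)\ge-e-Lr+\delta(\rho_i-q)=7\delta q-e>0.\]
Thus $\Phi$ is bounded below, $\Phi(x)=0$, and
\begin{equation}\label{eq:local}
\{\Phi<0\}\subseteq B(x,R').
\end{equation}

\emph{Descent.} If $i=N$, then $s=0$ and $F\le\Phi$. Hence $F<0$ wherever $\Phi<0$, and (2) follows from \eqref{eq:local} and $\Phi(x)=0$.

If $i<N$, then $s=t_{i+1}$. By the maximality of $i$, we have $F+sa<-e$ at some point of $B(x,\rho_{i+1})=B(x,\theta q)$. Both $k_{x,q}$ and $b'$ vanish on this ball, so $\inf_\X\Phi<-e$. Take any $y$ with $\Phi(y)<-e$. By \eqref{eq:local}, $y\in B(x,R')\subseteq B(x,\rho_i)$, and therefore
\[F(y)+sa(y)\le\Phi(y)<-e\le F(y)+t_ia(y).\]
As $s<t_i$, this forces $a(y)>0$. The left-hand inequalities then give $F(y)<0$, which proves (2).
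\end{proof}

Iterating the lemma gives the result from which all of our principles follow.

\begin{proposition}\label{prop:core}
For all $L\ge0$ and $\delta>0$, there is $e>0$ with the following property. Let $Q$ be a descent bifunction, let $u$ be $L$-Lipschitz, and suppose that
\[Q(x_1,\cdot)+u\ge u(x_1)-e\quad\text{on }\X.\]
Then there are $x_*\in B(x_1,\delta)$, $\tau\in[0,1]$, and kernel sums $v$ and $w$, such that:
\begin{enumerate}
\item $Q(x_1,x_*)\le0$, and $Q(x_*,\cdot)+\tau u+v+w$ has a strong minimum at $x_*$;
\item $v$ has mass at most $\delta$, and $w$ has mass at most $(1-\tau)L+\delta$;
\item $w(x_*)=0$, and $w(y)=o(d(y,x_*))$ as $y\to x_*$;
\item the centres of $v$ and $w$ lie in $B(x_1,\delta)$ and converge to $x_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta_n=2^{-n-1}\delta/K$. Start with $a_1=u$, $b_1=0$, $L_1=L$ and $R_1=\delta$. Once $L_n$ and $R_n$ are defined, let $e_n=e(L_n,\delta_n,R_n)$ be given by Lemma~\ref{lem:step}. We take $e=e_1$.

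\emph{Induction.} We maintain that $a_n$ is $L_n$-Lipschitz, that $b_n\ge0$ vanishes on $B(x_n,R_n)$, and that
\begin{equation}\label{eq:invariant}
Q(x_n,\cdot)+a_n+b_n\ge a_n(x_n)-e_n\quad\text{on }\X.
\end{equation}
Lemma~\ref{lem:step}, applied to $F=Q(x_n,\cdot)$, provides $s_n,q_n,r_n$ and $R_{n+1}\le R_n/2$. Put
\begin{gather*}
a_{n+1}=s_na_n+\delta_nk_{x_n,q_n},\qquad b_{n+1}=b_n+(1-s_n)L_nk_{x_n,r_n},\\
L_{n+1}=s_nL_n+K\delta_n,\qquad\Phi_n=Q(x_n,\cdot)+a_{n+1}+b_{n+1}.
\end{gather*}
The number $e_{n+1}$ is now determined. By item 2 of the lemma, we can choose $x_{n+1}\in B(x_n,R_{n+1})$ with $\Phi_n(x_{n+1})\le\inf_\X\Phi_n+e_{n+1}$ and
\begin{equation}\label{eq:descent}
x_{n+1}=x_n\quad\text{or}\quad Q(x_n,x_{n+1})<0.
\end{equation}
By item 1, $b_{n+1}$ vanishes on $B(x_{n+1},R_{n+1})$. For every $y$, (Q1) then gives
\begin{align*}
Q(x_{n+1},y)+a_{n+1}(y)+b_{n+1}(y)&\ge\Phi_n(y)-Q(x_n,x_{n+1})\\
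&\ge\Phi_n(x_{n+1})-e_{n+1}-Q(x_n,x_{n+1})\\
&=a_{n+1}(x_{n+1})-e_{n+1}.
\end{align*}
This completes the induction.

\emph{Convergence of the points.} We have $d(x_n,x_{n+1})<R_{n+1}\le R_n/2$. Hence $x_n\to x_*$ for some $x_*$, with $d(x_n,x_*)<R_n$, and all of these points lie in $B(x_1,\delta)$. Delete consecutive repetitions from $(x_n)$ and use \eqref{eq:descent}. Applying (Q1) if finitely many terms remain, and (Q2) otherwise, we find that
\begin{equation}\label{eq:below}
Q(x_n,x_*)\le0\quad\text{for all }n.
\end{equation}

\emph{Convergence of the perturbations.} Let $\tau=\prod_{j\ge1}s_j$. Since $L_{n+1}\ge s_1\cdots s_nL\ge\tau L$,
\[\sum_{j=1}^n(1-s_j)L_j=\sum_{j=1}^n(L_j-L_{j+1}+K\delta_j)\le(1-\tau)L+\frac\delta2.\]
So $b_n$ increases to a kernel sum $w$ of the required mass. Each $b_n$ vanishes on $B(x_n,R_n)$, which is a neighbourhood of $x_*$. The Lipschitz constant of $w-b_n$ tends to $0$, and (3) follows.

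Next,
\[a_{n+1}=s_1\cdots s_n\,u+\sum_{j=1}^n\delta_js_{j+1}\cdots s_n\,k_{x_j,q_j}.\]
By dominated convergence, $a_n\to\tau u+v_0$ pointwise, where
\[v_0=\sum_{j\ge1}\delta_j\Bigl(\prod_{m>j}s_m\Bigr)k_{x_j,q_j}\]
has mass at most $\delta/2$. All the $a_n$ are $(L+\delta)$-Lipschitz, so $a_n(x_n)\to(\tau u+v_0)(x_*)$.

\emph{Passage to the limit.} By (Q1) and \eqref{eq:below}, $Q(x_n,\cdot)\le Q(x_*,\cdot)$. Insert this in \eqref{eq:invariant} and let $n\to\infty$. As $e_n\le\delta_nR_n\to0$, we obtain
\[Q(x_*,\cdot)+\tau u+v_0+w\ge(\tau u+v_0)(x_*),\]
with equality at $x_*$. Finally, let
\[v=v_0+\delta\sum_{j\ge1}2^{-j-1}k_{x_*,1/j}.\]
The added sum vanishes at $x_*$ and, by \eqref{eq:kernel}, is bounded away from $0$ outside each ball about $x_*$. This proves (1) and (2). Item (4) holds because each index $j$ contributes the centre $x_j$ once to each sum, and all other centres equal $x_*$.
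\end{proof}

\subsection{Implications between continuity conditions and variational principles}

\begin{proof}[Proof of Theorems~\ref{thm:bif} and~\ref{thm:main}]
Let $\varepsilon_0=-\inf_\X Q(x_0,\cdot)\in[0,\varepsilon)$. Choose positive numbers $m<\varepsilon/\lambda$, $\lambda_0<\lambda$ and $r$ with $\varepsilon_0<m(\lambda_0-r)$. Then choose $\delta>0$ with
\[\lambda_0+\delta\le\lambda,\qquad Km+2\delta\le K\varepsilon/\lambda.\]
Let $u=mk_{x_0,r}$ and $L=Km$, and take $e$ from Proposition~\ref{prop:core}.

The function $\Psi=Q(x_0,\cdot)+u$ is bounded below and vanishes at $x_0$. Pick $x_1$ with $\Psi(x_1)\le\min\{0,\inf_\X\Psi+e\}$. Then $Q(x_0,x_1)\le0$ and
\[m\bigl(d(x_1,x_0)-r\bigr)\le u(x_1)\le\varepsilon_0,\]
so $B(x_1,\delta)\subseteq B(x_0,\lambda)$. By (Q1),
\[Q(x_1,\cdot)+u\ge\Psi-Q(x_0,x_1)\ge u(x_1)-e.\]
Apply Proposition~\ref{prop:core}, and put $g=\tau u+v+w$. Its mass is at most
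\[\tau m+(1-\tau)Km+2\delta\le K\varepsilon/\lambda,\]
and $Q(x_0,x_*)\le Q(x_0,x_1)+Q(x_1,x_*)\le0$. This proves Theorem~\ref{thm:bif}. Theorem~\ref{thm:main} follows by Proposition~\ref{prop:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
Item 1 follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:kernels}. For item 2, the same results give a smooth, $(K^2\varepsilon/\lambda)$-Lipschitz $g\ge0$. Its centres lie in $B(x_0,\lambda)$, so $g(x_0)\le K^2\varepsilon$. With $A=(1+K^2)\varepsilon$, we therefore have
\[(f+g)(x_*)\le(f+g)(x_0)<\inf_\X f+A.\]
In particular, $g(x_*)<A$. Let $\chi$ be $C^\infty$, non-decreasing and $1$-Lipschitz, with $\chi(t)=t$ for $t\le A$ and $\chi\le A+\varepsilon$. Where $g\le A$, we have $\chi\circ g=g$. Elsewhere, $f+\chi\circ g\ge\inf_\X f+A$. Hence $f+\chi\circ g$ has a strong minimum at $x_*$, and we may take $C=2+K^2$.
\end{proof}

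\begin{proof}[Proof of Corollary~\ref{cor:vector}]
We use the usual scalarization \cite{GW},
\[Q(x,y)=\inf\{t\in\R:f(y)\le f(x)+t\xi\}.\]
Since $P$ is closed and $\xi\in P$, the set of such $t$ is closed and contains every number larger than one of its elements. It is not all of $\R$, since dividing by $|t|$ and letting $t\to-\infty$ would give $-\xi\in P$. Hence $Q>-\infty$, and $Q(x,y)\le t$ iff $f(y)\le f(x)+t\xi$. Property (Q1) follows, and submonotonicity gives (Q2). Also, $Q(x_0,\cdot)\ge-\varepsilon'$.

Apply Theorem~\ref{thm:bif}. The vector inequality in the statement says that $Q(x_*,y)+g(y)\le g(x_*)$, which forces $y=x_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
For $(1)\Rightarrow(2)$, note that $(\varphi\circ f)_D$ is \texttt{SDSC} and bounded below. For $(2)\Rightarrow(3)$, take $\lambda=K^2\varepsilon$.

For $(3)\Rightarrow(1)$, suppose that $x_n\to x$ and that $f(x_n)$ strictly decreases to $c<f(x)$. The limit $c$ is finite. Passing to a subsequence, assume that $f(x_n)<\infty$ and $d(x_n,x)<2^{-n}$. Let $D=\{x,x_1,x_2,\dots\}$. By linear interpolation, choose $\varphi$ with $\varphi(c)=0$ and $\varphi(f(x_n))=2^{-n}$. If $g$ is $1$-Lipschitz, then $\varphi\circ f+g>g(x)$ at every point of $D$, while its values at $x_n$ tend to $g(x)$. So (3) fails.
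\end{proof}

We now verify the positive entries of Table~\ref{tab}. The first row follows from Corollary~\ref{cor:banach} and items \ref{A:WGN} and \ref{A:BP} of the Appendix. By item \ref{A:WGN}, each condition in the second row implies \texttt{SDSC} or \texttt{UBSLSCA}. Since \texttt{SVP} implies \texttt{EVP}, two implications remain.

\head{$(\mathtt{SDSC})\Rightarrow(\mathtt{SVP})$}
Apply item 1 of Corollary~\ref{cor:banach} with $\lambda=\varepsilon/\delta$.

\head{$(\mathtt{UBSLSCA})\Rightarrow(\mathtt{SVP})$}
By lowering the threshold $a$, we may take it to be finite. Then $\min\{f,a\}$ is \texttt{SDSC}. Apply the corollary to this function, starting from a point with $f(x_0)<a$ and taking $\lambda=\varepsilon/\delta$. The resulting point satisfies $f(x_*)<a$. Since $f\ge\min\{f,a\}$, with equality at $x_*$, the function $f+g$ also has a strong minimum there.

\subsection{Subgradients}

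\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The assertion is unaffected by passing to an equivalent norm. Suppose first that the norm is Fr\'echet differentiable away from $0$, and use the kernels in item 1 of Proposition~\ref{prop:kernels}.

Let $\kappa=\eta/5$. Choose $R\in(0,\kappa)$ such that $(\|p\|+\kappa)R<\eta$ and
\begin{equation}\label{eq:subgrad}
f(y)\ge\bar f(y)\ge\bar f(x)+\langle p,y-x\rangle-\kappa\|y-x\|
\end{equation}
on the closed ball $D$ of radius $R$ about $x$. Put $u=-\langle p,\cdot-x\rangle+4\kappa k_{x,R/4}$. Then
\[f_D+u\ge\bar f(x)+\kappa\bigl(3\|\cdot-x\|-R\bigr),\qquad\inf_\X(f_D+u)\le\bar f(x),\]
where the second inequality holds because $u$ is continuous and $u(x)=0$.

Take $e$ from Proposition~\ref{prop:core}, with $L=\|p\|+4\kappa$ and $\delta=R/2$. Choose $x_1$ with
\[(f_D+u)(x_1)<\inf_\X(f_D+u)+\min\{e,\kappa R/2\}.\]
Then $\|x_1-x\|<R/2$. The proposition, applied to $Q_{f_D}$, gives a point $x_*$ in the interior of $D$ at which $f+\tau u+v+w$ has a local minimum. The functions $u,v,w$ are Fr\'echet differentiable, and $w'(x_*)=0$. Therefore
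\[p_*=\tau p-4\tau\kappa\,k_{x,R/4}'(x_*)-v'(x_*)\]
belongs to $\partial f(x_*)$, and $\|p_*-\tau p\|\le4\kappa+R/2<\eta$. Moreover,
\[f(x_*)\le f(x_1)\le\bar f(x)+(\kappa+\|p\|)R/2<\bar f(x)+\eta,\]
while \eqref{eq:subgrad} gives $f(x_*)>\bar f(x)-\eta$.

Now let $\X$ be any Asplund space. Choose $y_n\to x$ with $f(y_n)\to\bar f(x)$. Take subspaces $V$ and $Y$ as in item \ref{A:CF} of the Appendix, with $x,y_1,y_2,\ldots\in V$ and $p\in Y$. The function $f|_V$ is \texttt{SDSC}. Its \texttt{LSC} envelope is at least $\bar f|_V$, with equality at $x$, and so has the subgradient $p|_V$ at $x$. By item \ref{A:norm}, the case already proved applies in $V$. The subgradient that it produces is the restriction of some $p_*\in\partial f(x_*)\cap Y$, and
\[\|p_*-\tau p\|=\|(p_*-\tau p)|_V\|<\eta.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asplund}]
(1) The envelope $\bar f\le f$ has the same infimum as $f$. Apply item \ref{A:Mo} of the Appendix to $\bar f$, and then Theorem~\ref{thm:transfer} with $\eta$ small.

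(2) Let $x_0\in\dom f$. Then $f$ is bounded below on some closed ball $D$ about $x_0$. Otherwise its values would strictly decrease to $-\infty$ along a sequence tending to $x_0$, contrary to \texttt{SDSC}. Apply (1) to $f_D$, with $\varepsilon$ large enough and any $\lambda$ less than the radius of $D$.

(3) The function $f_+=\max\{f,0\}$ is \texttt{SDSC}. Suppose that $f_+(x_0)<\sigma\dist(x_0,S)$, where $\dist(x_0,\emptyset)=\infty$. Choose $\lambda<\dist(x_0,S)$ with $f_+(x_0)<\sigma\lambda$. By (1) with $\varepsilon=\sigma\lambda$, the function $f_+$ has a subgradient of norm less than $\sigma$ somewhere in $B(x_0,\lambda)$. But $f_+=f>0$ on this ball, a contradiction. The inequality therefore holds everywhere, and $S\neq\emptyset$ because $f$ is proper.
\end{proof}

\subsection{Counter examples}\label{sec:counter}
By item \ref{A:WGN} of the Appendix, \texttt{LPC} implies every condition in the second row of Table~\ref{tab}, and \texttt{RGI} implies every condition in the third. The first two examples therefore complete the proof of Theorem~\ref{thm:table}.

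\head{$(\mathtt{LPC})\nRightarrow(\mathtt{SVP}_\omega)$ and $(\mathtt{LPC})\nRightarrow(\mathtt{QVP})$}
Given a modulus $\omega$, choose integer powers of two $1>h_1>h_2>\cdots$ with $\omega(h_n)\le4^{-n}$. Define
\[J(t)=\sum_{n\ge1}2^{-n}h_n\lfloor t/h_n\rfloor,\qquad t\in\R.\]
Every term is non-decreasing, and the $n$th term shows that
\begin{equation}\label{eq:left}
J(t-h_n)\le J(t)-2^{-n}h_n.
\end{equation}
Thus $J$ is strictly increasing.

Fix $t$, and let $t+2\sigma_n$ be the least multiple of $h_n$ that exceeds $t$, so that $0<\sigma_n\le h_n/2$. The terms of index $j\le n$ are constant on $[t,t+\sigma_n]$. For $j>n$, the number $t+2\sigma_n$ is a multiple of $h_j$, whence
\[h_j\lfloor(t+\sigma_n)/h_j\rfloor\le t+2\sigma_n-h_j<h_j\lfloor t/h_j\rfloor+2\sigma_n.\]
Summing over $j$ gives
\begin{equation}\label{eq:right}
J(t+\sigma_n)\le J(t)+2^{1-n}\sigma_n.
\end{equation}
We claim that there are no $\alpha\in\R$ and $C\ge0$ such that
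\begin{equation}\label{eq:support}
J(t+\sigma)\ge J(t)+\alpha\sigma-C|\sigma|\omega(|\sigma|)\quad\text{for all small }|\sigma|.
\end{equation}
Indeed, for all large $n$, \eqref{eq:right} would give $\alpha\le2^{1-n}+C4^{-n}$, so that $\alpha\le0$. On the other hand, \eqref{eq:left} would give $\alpha\ge2^{-n}-C4^{-n}>0$.

In any non-zero Banach space, choose a unit vector $z$ and $\ell\in\X^*$ with $\ell(z)=1$. Put
\[f(x)=\arctan J(\ell(x)).\]
This function is bounded. It is \texttt{LPC}: if $f(y)<f(x)$ and $\ell(y)<c<\ell(x)$, then $f\ge\arctan J(c)>f(y)$ near $x$.

Suppose that $g$ is $C^{1,\omega}$ and that $f+g$ has a local minimum at $x$. With $t=\ell(x)$, we obtain
\[\arctan J(t+\sigma)\ge\arctan J(t)-\langle g'(x),z\rangle\sigma-O\bigl(|\sigma|\omega(|\sigma|)\bigr).\]
The tangent function is increasing and $C^2$ on $(-\pi/2,\pi/2)$, and $\sigma^2\le|\sigma|\omega(|\sigma|)$. Applying it gives \eqref{eq:support}, a contradiction. So $f+g$ has no local minimizer. In a Hilbert space, this covers all quadratic $g$.

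The choice $\omega(s)=s+1/\log(2+1/s)$ excludes every perturbation with a locally H\"older derivative. A single function on $\R$ thus violates the Borwein--Preiss conclusion for all exponents greater than $1$.

\head{$(\mathtt{RGI})\nRightarrow(\mathtt{EVP})$ and $(\mathtt{RGI})\nRightarrow(\mathtt{SVP}_\omega)$}
Let $\beta(t)=1/n$ if $t$ is rational with least positive denominator $n$, and let $\beta(t)=1$ otherwise. With $\ell$ as above, put
\[f(x)=\exp(-|\ell(x)|)\bigl(1+\beta(\ell(x))\bigr).\]
Then $\inf_\X f=0$, and $0<\bar f(x)=\exp(-|\ell(x)|)<f(x)$ for every $x$. Hence $f$ is \texttt{RGI} but is nowhere \texttt{LSC}. It follows that $f+g$ has no local minimizer for any continuous $g$.

\head{\emph{The factor $\tau$ in Theorem~\ref{thm:transfer} is necessary}}
Monotonicity and \eqref{eq:right} show that $\partial J(t)\subseteq\{0\}$ for every $t$. However,
\[J(t)\ge t-\sum_{n\ge1}2^{-n}h_n=t+\bar J(0)\quad\text{for all }t,\]
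so $1\in\partial\bar J(0)$. For this subgradient, the conclusion of the theorem forces $\tau<\eta$. The example also shows that $t\mapsto J(t)-t$ is bounded below and has no subgradient other than $-1$. Adding a linear function to an \texttt{LPC} function can therefore destroy \texttt{SVP}.

\head{\emph{Successful perturbations need not be dense}}
Consider the Banach space of bounded $C^1$ functions on $\R$ with bounded derivative. Let $f=\arctan$ on $(-\infty,0)$ and $f=10+\arctan$ on $[0,\infty)$, so that $f$ is strictly increasing and hence \texttt{LPC}. Let $g$ be sufficiently close to $-2\arctan$ in this space. Then $f+g$ is strictly decreasing on $[-1,0)$, with limit $g(0)$ at $0$, and it exceeds $g(0)$ everywhere. So $f+g$ has no minimizer for an open set of perturbations $g$, in contrast with the \texttt{LSC} case \cite{DGZ}.

\section*{Appendix}
The following results are used above. None of them is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:banach}.
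\begin{enumerate}
\item\label{A:WGN} On a metric space, \texttt{SLSC} is equivalent to \texttt{LSC}. Each condition in the second row of Table~\ref{tab} follows from \texttt{LPC} and implies \texttt{SDSC} or \texttt{UBSLSCA}. Each condition in the third row follows from \texttt{RGI}: \cite[secs 4.1 and 4.2]{WGN}.
\item\label{A:BP} A proper \texttt{LSC} function on a Hilbert space that is bounded below satisfies \texttt{QVP}: \cite{BP}.
\item\label{A:norm} A Banach space with separable dual has an equivalent norm that is Fr\'echet differentiable away from $0$: \cite[thm II.3.1]{DGZb}.
\item\label{A:CF} Let $f$ be any proper function on an Asplund space $\X$. Any given countable subsets of $\X$ and $\X^*$ are contained in separable closed subspaces $V\subseteq\X$ and $Y\subseteq\X^*$ with the following two properties. Restriction is an isometry of $Y$ onto $V^*$. For $x\in V$, each element of $\partial(f|_V)(x)$ is the restriction of an element of $\partial f(x)\cap Y$: \cite[thm 3.1]{CF}.
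\item\label{A:Mo} Item 1 of Corollary~\ref{cor:asplund} holds for \texttt{LSC} functions: \cite[thm 2.28]{Mo}.
\end{enumerate}

\end{document}
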